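\documentclass{article}
\usepackage{mathptmx}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{cond}[theorem]{Condition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observ}[theorem]{Observation}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\title{Linearizations of Minimum Size for Binary Quadratic Programs with Linear Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The compact linearization of a binary quadratic program multiplies linear constraints by single variables or their complements. Mallach gave three conditions under which this forces continuous variables to equal the products they replace. We show that these conditions are not necessary, give an exact criterion, and use it to determine how many constraints a linearization needs. Suppose that no feasible solution has more than $s \ge 2$ ones. Then $2s$ explicit linear combinations of Mallach's equations already enforce all products, regardless of the number of variables. With additional continuous variables, $2s$ constraints suffice for every feasible set. Both results are optimal: under a cardinality constraint on at least $2s+2$ variables, no linear system with fewer constraints works. For the quadratic assignment problem of order $\nu$, the number of linearization equations drops from $\nu^3-\nu^2$ to $2\nu$, and $\nu-2$ are necessary.
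\end{abstract}

\section{Introduction}\label{s:Intro}

This paper is concerned with the number of linear constraints that it takes to linearize a binary quadratic program (BQP). The programs we have in mind read
\begin{align}
\min\;\; & c^Tx + d^Ty \nonumber\\
\text{s.t.}\;\; & Cx + Dy \ge e \nonumber\\
 & \sum_{i \in A_k} \alpha_i^k x_i = \beta^k && \text{for all } k \in K_E \label{eq:E}\\
 & \sum_{i \in A_k} \alpha_i^k x_i \le \beta^k && \text{for all } k \in K_I \label{eq:I}\\
 & y_{ij} = x_ix_j && \text{for all } ij \in P \label{eq:prod}\\
 & x_i \in \{0,1\} && \text{for all } i \in N \nonumber
\end{align}
where $N=\{1,\dots,n\}$, $A_k \subseteq N$, and all $\alpha_i^k$ and $\beta^k$ are positive. The set $P$ consists of unordered pairs $ij$ of distinct indices, so $y_{ij}$ and $y_{ji}$ are the same variable. The symbol $y_{jj}$ always stands for $x_j$. We write $X$ for the set of binary solutions of (\ref{eq:E}) and (\ref{eq:I}), and $y(x)$ for the vector of the products $x_ix_j$.

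The task is to replace (\ref{eq:prod}) by linear constraints. By a \emph{linearization} on a set of pairs $Q \supseteq P$, we mean any system
\begin{equation}\label{eq:system}
g_r(x,y,t) = 0 \quad\text{or}\quad g_r(x,y,t) \le 0 \qquad \text{for } r=1,\dots,m
\end{equation}
with affine functions $g_r$ and continuous variables $y \in [0,1]^Q$ and $t \in T$. The \emph{auxiliary} variables $t$ may be absent, and $T$ is a product of closed, possibly unbounded intervals. The \emph{size} of the linearization is $m$. As usual, bounds on single variables are not counted. The linearization is \emph{valid} if for every $x \in X$ there is a solution of the form $(x,y(x),t)$. It is \emph{consistent} if, in addition, every solution with $x \in X$ has $y=y(x)$. These definitions make sense for an arbitrary set $X \subseteq \{0,1\}^n$.

The classical linearization of \citet{GW74} has size $3|P|$. The compact linearization, due to \citet{Liberti} and \citet{M18a} for assignment constraints, is often much smaller. Its extension to the above programs rests on Theorem~4 of \citet{M18b}, which states that consistency is equivalent to three combinatorial conditions. These conditions demand at least one constraint for every variable that takes part in a product.

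We strengthen that theorem in two respects. First, its necessity part is not correct, and we replace it by an exact criterion that applies to all systems (\ref{eq:system}) (Theorem~\ref{thm:crit}). Second, and mainly, far fewer constraints are sufficient. Let $s \ge 2$ bound the number of ones of each $x \in X$. If Mallach's conditions are established with equations, then $2s$ linear combinations of these equations are already consistent. With $n(s-1)$ auxiliary variables, size $2s$ is attained for every $X$, without any prerequisite on the constraints (Theorem~\ref{thm:main}). A matching lower bound (Theorem~\ref{thm:lower}) shows that, for $n \ge 2s+2$, the minimum size of a consistent linearization is exactly $2s$ in the worst case.

The optimal systems have large coefficients, and their linear programming (LP) relaxations can be weak. We therefore also give variants with small coefficients, and we prove that a loss of LP strength is unavoidable at this size. Finally, we apply the results to the quadratic assignment and the quadratic traveling salesman problem.

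\section{Related Linearization Methods and Techniques}

Multiplying constraints by variables is the basic step of the reformulation-linearization technique \citep{AS86}, and a compact linearization selects some of the resulting constraints. Under the name `inductive linearization', \citet{M21,M24} carried the approach over to general linear constraints and evaluated it computationally. There as well, each new constraint is the product of one constraint and one variable or its complement.

The closest work on reducing the size by aggregation is that of \citet{PK24}. Building on an aggregation by Glover and Woolsey, they form weighted sums of the classical inequalities that share a variable. This gives consistent linearizations of size $2n$ for arbitrary BQPs (their Theorem~11), which they report to be the most compact ones with explicit product variables. Our sums instead combine constraints that belong to \emph{different} multipliers, which is what permits a size below $n$. We are not aware of earlier consistent linearizations whose size depends on $s$ alone, nor of lower bounds that cover all systems (\ref{eq:system}). Formulations in the style of \citet{Glover75} are not comparable, as they do not represent the individual products. Nor is the classical aggregation of Diophantine equations, which requires $y$ to be declared integer.

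Several of our tools are borrowed. Theorem~\ref{thm:crit} is an application of LP duality to the uniqueness of a solution, cf.~\citet{Mangasarian}. Certifying a support by a squared polynomial is the standard proof that cyclic polytopes are neighborly \citep{Gale}. It also underlies the recovery of nonnegative $s$-sparse vectors from $2s+1$ linear measurements \citep{DT05}. Theorem~\ref{thm:small} uses this idea directly, and Lemma~\ref{lem:weights} modifies it to save the last constraint. Theorem~\ref{thm:cover} combines the usual random construction of cover-free families \citep[see][for the notion]{KS64,EFF85} with the clique inequalities of \citet{Padberg}. In the lower bounds, we adapt the proof of Radon's theorem, the bound on sign rank by VC dimension \citep[see][]{AMY16}, and the Borsuk--Ulam proof of the van Kampen--Flores theorem \citep[see][]{Matousek}.

\section{Weighted Compact Linearization}\label{s:Main}

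\subsection{An Exact Condition for Consistency}

We first recall the construction of \citet{M18b}. For a constraint $k$ and an index $j \in N$, put
\[
g^+_{kj} = \sum_{i \in A_k} \alpha_i^k y_{ij} - \beta^k x_j, \qquad
g^-_{kj} = \sum_{i \in A_k} \alpha_i^k (x_i - y_{ij}) - \beta^k (1-x_j).
\]
After choosing sets of multipliers $B^E_k, B^{I_+}_k, B^{I_-}_k \subseteq N$, one imposes
\begin{align}
g^+_{kj} &= 0 && \text{for all } k \in K_E,\ j \in B^E_k, \label{eq:cE}\\
g^+_{kj} &\le 0 && \text{for all } k \in K_I,\ j \in B^{I_+}_k, \label{eq:cP}\\
g^-_{kj} &\le 0 && \text{for all } k \in K_I,\ j \in B^{I_-}_k. \label{eq:cM}
\end{align}
The set $Q$ consists of the pairs occurring in this system and is assumed to contain $P$. The system is always valid. Mallach's conditions require the following of every $ij \in Q$ with $i<j$.

\begin{cond}\label{c1}
Some $g^+_{kj}$ with $i \in A_k$ appears in (\ref{eq:cE}) or (\ref{eq:cP}).
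\end{cond}
\begin{cond}\label{c2}
Some $g^+_{\ell i}$ with $j \in A_\ell$ appears in (\ref{eq:cE}) or (\ref{eq:cP}).
\end{cond}
\begin{cond}\label{c3}
The variable $y_{ij}$ occurs in (\ref{eq:cE}) or (\ref{eq:cM}).
\end{cond}

\begin{observ}\label{ob:counter}
Conditions~\ref{c1}--\ref{c3} are not necessary for consistency, even for two disjoint assignment constraints.
\end{observ}
\begin{proof}
Multiply $x_1+x_2=1$ by $x_3$ and by $x_4$, and multiply $x_3+x_4=1$ by $x_1$. This gives
\[
y_{13}+y_{23}=x_3, \qquad y_{14}+y_{24}=x_4, \qquad y_{13}+y_{14}=x_1 .
\]
Condition~\ref{c2} fails for the pairs $23$ and $24$. However, the equations imply $y_{23}+y_{24}=x_3+x_4-x_1=x_2$. For $x \in X$, these four equations force $y_{ij}=0$ whenever $x_ix_j=0$, and then the remaining variable equals one.
\end{proof}

Constraints can thus act jointly, and an exact condition has to account for this. A \emph{combination} of a system (\ref{eq:system}) is a function $g=\sum_r \lambda_r g_r$ in which the inequalities have weights $\lambda_r \ge 0$. Every solution satisfies $g \le 0$.

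\begin{cond}\label{c4}
For each $x \in X$, there is a combination $g$ such that
\begin{enumerate}
\item[(i)] for all $ij \in Q$, the coefficient $\delta_{ij}$ of $y_{ij}$ in $g$ is negative if $x_ix_j=1$ and positive if $x_ix_j=0$, and
\item[(ii)] $g(x,y(x),t) \ge 0$ for all $t \in T$.
\end{enumerate}
\end{cond}
We call such a combination a \emph{certificate} for $x$.

\begin{theorem}\label{thm:crit}
For any $X \subseteq \{0,1\}^n$, a valid linearization is consistent if and only if it satisfies Condition~\ref{c4}.
\end{theorem}
\begin{proof}
Let $g$ be a certificate for $x$ and let $(x,y,t)$ be a solution. By (i) and $y \in [0,1]^Q$,
\[
0 \ge g(x,y,t) = g(x,y(x),t) + \sum_{ij \in Q} |\delta_{ij}|\,|y_{ij}-x_ix_j| ,
\]
so (ii) gives $y=y(x)$.

Conversely, let the linearization be consistent and fix $x \in X$. Put $\sigma_{ij}=1-2x_ix_j$. The linear program that maximizes $\sum \sigma_{ij}(y_{ij}-x_ix_j)$ over all solutions $(y,t)$ for this $x$ has value zero. Dualize the $m$ constraints and keep the bounds. Strong duality yields a combination $g$ with
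\[
\sum_{ij \in Q} \sigma_{ij}(y_{ij}-x_ix_j) \le g(x,y,t) \qquad \text{for all } y \in [0,1]^Q,\ t \in T.
\]
Taking $y=y(x)$ proves (ii). By validity, there is then a $t$ with $g(x,y(x),t)=0$. Keeping this $t$ and flipping the single coordinate $ij$ of $y(x)$, we obtain $\sigma_{ij}\delta_{ij} \ge 1$, which proves (i).
\end{proof}

The sufficiency of Conditions~\ref{c1}--\ref{c3} is a special case. Given $x \in X$, let $g'$ be the sum of all $g^+_{kj}$ in (\ref{eq:cE}) and (\ref{eq:cP}) with $x_j=0$. Let $g''$ be the sum of all $-g^+_{kj}$ from (\ref{eq:cE}) and all $g^-_{kj}$ from (\ref{eq:cM}) with $x_j=1$. Both vanish at $(x,y(x))$. If $x_ix_j=0$, then $y_{ij}$ has a positive coefficient in $g'$. If $x_ix_j=1$, its coefficient is zero in $g'$ and negative in $g''$. Hence $g'+\varepsilon g''$ is a certificate for small $\varepsilon>0$.

\subsection{Consistent Linearizations of Size $2s$}

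By Theorem~\ref{thm:crit}, we only need enough constraints to generate one certificate for each $x \in X$. We describe two such systems. In both, $u_j=\mu^j$ for $j \in N$, where $\mu$ is specified below.

For the first system, suppose that only equations are multiplied and that Conditions~\ref{c1} and~\ref{c2} hold. Summing the functions in (\ref{eq:cE}) that have the multiplier $x_j$ gives
\begin{equation}\label{eq:R}
R_j = \sum_{k \in K_E:\, j \in B^E_k} g^+_{kj} = \sum_{i:\, ij \in Q} a_{ij}y_{ij} - b_jx_j .
\end{equation}
The two conditions say that $a_{ij}>0$ and $a_{ji}>0$ for all $ij \in Q$. We will use only this property and the fact that $R_j(x,y(x))=0$ for all $x \in X$. Choose $\rho \ge 1$ with $1/\rho \le a_{ij}/a_{ji} \le \rho$ for all $ij \in Q$, and let $\mu=\lceil 25\rho^2 \rceil$. The system is
\begin{equation}\label{eq:A}
\sum_{j \in N} u_j^{2r-1} R_j = 0 \qquad \text{for } r=0,\dots,2s-1 .
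\end{equation}

The second system does not refer to the constraints of the BQP. Let $Q$ consist of all pairs, let $\mu=25$ and $\Gamma=3s^2\mu^{4sn}$, and introduce variables $t_{jh} \in [0,1]$ for $j \in N$ and $1 \le h \le s-1$. With
\[
\tilde R_j = \sum_{i \ne j} y_{ij} + \sum_{h=1}^{s-1} t_{jh} - (s-1)x_j, \qquad
F = \sum_{j \in N}\sum_{h=1}^{s-1} \frac{t_{jh}}{h(h+1)} + \frac1s \sum_{j \in N} x_j - 1,
\]
the system is
\begin{align}
\sum_{j \in N} u_j^{2r-1} \tilde R_j &= 0 \qquad \text{for } r=0,\dots,2s-2, \label{eq:B1}\\
\sum_{j \in N} u_j^{4s-3} \tilde R_j + \Gamma F &\le 0. \label{eq:B2}
\end{align}

\begin{theorem}\label{thm:main}
Let $s \ge 2$ be an integer such that every $x \in X$ has at most $s$ ones.
\begin{enumerate}
\item[(a)] If a system of equations (\ref{eq:cE}) satisfies Conditions~\ref{c1} and~\ref{c2}, then its $2s$ linear combinations (\ref{eq:A}) are a consistent linearization on the same set $Q$, without auxiliary variables.
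\item[(b)] For an arbitrary such set $X \subseteq \{0,1\}^n$, the $2s$ constraints (\ref{eq:B1}) and (\ref{eq:B2}) are a consistent linearization of all products.
\end{enumerate}
\end{theorem}

The weights of the certificates come from the space $L$ spanned by the $2s$ functions $u^{-1},u,u^3,\dots,u^{4s-3}$. Its members are the functions $u^{-1}p(u^2)$ with a polynomial $p$ of degree at most $2s-1$. We call the coefficient of $u^{4s-3}$ the \emph{top coefficient}.

\begin{lemma}\label{lem:weights}
Let $\rho \ge 1$ and $\mu \ge 25\rho^2$. Let $S \subseteq N$ with $1 \le |S| \le s$, and let $i_0=\min S$. Then there is an $f \in L$ with
\[
0<f(u_{i_0}) \le 2, \qquad f(u_i)=-3\rho \ \text{ for } i \in S\setminus\{i_0\}, \qquad f(u_j)>3\rho^2 \ \text{ for } j \in N \setminus S.
\]
If $|S|=s$, its top coefficient is at least $\mu^{-4sn}$.
\end{lemma}
\begin{proof}
Put $S'=S\setminus\{i_0\}$, $p_i(u)=(1-u^2/u_i^2)^2$, and
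\[
\varphi(u)=\Big(\frac{u}{u_{i_0}}+\frac{u_{i_0}}{u}\Big)\prod_{i \in S'}p_i(u).
\]
For $i \in S'$, let $\varphi_i$ be the same product with the factor $p_i$ left out. The functions $\varphi$ and $\varphi_i$ belong to $L$.

We have $p_i(u_j) \ge 1$ for $j>i$, and $p_i(u_j)=(1-\mu^{-2(i-j)})^2<1$ for $j<i$. Hence, for all $j \in N$ and $I \subseteq N\setminus\{j\}$,
\begin{equation}\label{eq:half}
\prod_{i \in I}p_i(u_j) \ge \Big(1-\sum_{h \ge 1}\mu^{-2h}\Big)^2 \ge \frac12 .
\end{equation}
In particular, $\varphi_i(u_i) \ge \mu^{i-i_0}/2$ for $i \in S'$. The numbers $\varepsilon_i=3\rho/\varphi_i(u_i)$ therefore satisfy
\[
\sum_{i \in S'}\varepsilon_i \le \frac{6\rho}{\mu-1} \le \frac14 .
\]

Define $f=\varphi-\sum_{i \in S'}\varepsilon_i\varphi_i$. At a point $u_i$ with $i \in S'$, only the term with $\varphi_i$ is nonzero, so $f(u_i)=-3\rho$. For $j \in N \setminus S'$, inequality (\ref{eq:half}) gives $0<\varphi_i(u_j)=\varphi(u_j)/p_i(u_j) \le 2\varphi(u_j)$, and thus
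\[
\tfrac12\varphi(u_j) \le f(u_j) \le \varphi(u_j).
\]
Since $i_0$ is the least element of $S$, we have $0<\varphi(u_{i_0}) \le 2$. For $j \notin S$, the first factor of $\varphi(u_j)$ is at least $\mu$, so (\ref{eq:half}) gives $f(u_j) \ge \mu/4>3\rho^2$. Finally, if $|S|=s$, only $\varphi$ contributes to the top coefficient, which equals $u_{i_0}^{-1}\prod_{i \in S'}u_i^{-4} \ge \mu^{-4sn}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $x \in X$, let $S$ be its support, and let $\kappa=|S|$. By Theorem~\ref{thm:crit}, it is enough to check validity and to exhibit a certificate for $x$.

(a) All $R_j$ vanish at $(x,y(x))$, so the system is valid. For every $f \in L$, the function $\sum_j f(u_j)R_j$ is a combination of (\ref{eq:A}). It satisfies (ii) and has the coefficients
\[
\delta_{ij}=a_{ij}f(u_j)+a_{ji}f(u_i).
\]
If $\kappa=0$, take $f(u)=u^{-1}$. Otherwise take $f$ from Lemma~\ref{lem:weights}. If $i,j \in S$, we may assume $j \ne i_0$, and then $\delta_{ij} \le -3\rho a_{ij}+2a_{ji}<0$. In the remaining case we may assume $j \notin S$, and then $\delta_{ij}>3\rho^2a_{ij}-3\rho a_{ji} \ge 0$. This proves (i).

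(b) Put $t^*_{jh}=1$ if $j \in S$ and $h \ge \kappa$, and $t^*_{jh}=0$ otherwise. At $(x,y(x),t^*)$, we have $\tilde R_j=0$ for $j \notin S$, and $\tilde R_j=(\kappa-1)+(s-\kappa)-(s-1)=0$ for $j \in S$. If $\kappa=0$, then $F=-1$. If $\kappa \ge 1$, the sum over $h$ telescopes, and
\[
F=\kappa\Big(\frac1\kappa-\frac1s\Big)+\frac{\kappa}{s}-1=0 .
\]
So the system is valid.

Let $f \in L$ have the top coefficient $\gamma/\Gamma \ge 0$. Then $g=\sum_j f(u_j)\tilde R_j+\gamma F$ is a combination of (\ref{eq:B1}) and (\ref{eq:B2}). The coefficients of $y_{ij}$ and $t_{jh}$ in $g$ are
\[
\delta_{ij}=f(u_i)+f(u_j) \qquad\text{and}\qquad \eta_{jh}=f(u_j)+\frac{\gamma}{h(h+1)} .
\]
If $\kappa \ge 1$ or $\gamma=0$, then $g(x,y(x),t^*)=0$. In that situation, (ii) holds as soon as $\eta_{jh} \le 0$ where $t^*_{jh}=1$ and $\eta_{jh} \ge 0$ where $t^*_{jh}=0$. We distinguish three cases.

\emph{Case $\kappa=0$.} Take $f(u)=u^{-1}$. Then $\gamma=0$, and all $\delta_{ij}$ and $\eta_{jh}$ are positive.

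\emph{Case $1 \le \kappa<s$.} The function $f_0(u)=u^{-1}\prod_{i \in S}(u^2-u_i^2)^2$ lies in $L$ and has top coefficient zero. It vanishes at $u_i$ for $i \in S$ and is positive at the other $u_j$. There is also an $f_1 \in L$ with top coefficient $\kappa(\kappa+1)/\Gamma$ and $f_1(u_i)=-1$ for all $i \in S$, since the other $2s-1 \ge \kappa$ coefficients are available for polynomial interpolation in $u^2$. Take $f=f_0+\varepsilon f_1$, with $\varepsilon>0$ so small that $f(u_j)>\varepsilon$ for all $j \notin S$. As $f(u_i)=-\varepsilon$ for $i \in S$, property (i) holds. Moreover, $\gamma=\varepsilon\kappa(\kappa+1)$. Hence $\eta_{jh}>0$ for $j \notin S$, while for $j \in S$ the coefficient
\[
\eta_{jh}=\varepsilon\Big(\frac{\kappa(\kappa+1)}{h(h+1)}-1\Big)
\]
is nonpositive exactly if $h \ge \kappa$.

\emph{Case $\kappa=s$.} Here $t^*=0$. Take $f$ from Lemma~\ref{lem:weights} with $\rho=1$. Property (i) follows as in part (a). Since $\gamma \ge 3s^2$ and $h(h+1)<s^2$, we have $\eta_{jh}>f(u_j)+3 \ge 0$ for all $j$ and $h$.
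\end{proof}

\begin{remark}\label{rem:dense}
If $2s>n$, it is better to impose $R_j=0$, or $\tilde R_j=0$ and $F \le 0$, for all $j \in N$. The same certificates apply, and the sizes are $n$ and $n+1$. Taking $s=n$, every BQP therefore has a consistent linearization of size $n+1$.
\end{remark}

\subsection{Variants with Small Coefficients}

In the equation case, much smaller weights are possible if the ones are spread over several blocks. Let $N$ be partitioned into $N_1,\dots,N_\ell$ such that each $x \in X$ has at most $s_h$ ones in $N_h$. For $j \in N_h$, let $\pi(j) \in \{1,\dots,|N_h|\}$ be the position of $j$ in its block.

\begin{theorem}\label{thm:small}
If a system of equations (\ref{eq:cE}) satisfies Conditions~\ref{c1} and~\ref{c2}, then the following $1+2\sum_h s_h$ equations are a consistent linearization on $Q$:
\[
\sum_{j \in N}R_j=0, \qquad \sum_{j \in N_h}\pi(j)^rR_j=0 \quad\text{for } 1 \le h \le \ell,\ 1 \le r \le 2s_h .
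\]
\end{theorem}
\begin{proof}
Validity is clear. Let $x \in X$ have support $S$, and put
\[
f_j=\prod_{i \in S\cap N_h}\big(1-\pi(j)/\pi(i)\big)^2 \qquad\text{for } j \in N_h .
\]
On each block, this is a polynomial in $\pi(j)$ of degree at most $2s_h$ with constant term one. Hence $\sum_j(f_j-\varepsilon)R_j$ is a combination, and it vanishes at $(x,y(x))$. Since $f_j=0$ on $S$ and $f_j>0$ elsewhere, it is a certificate for small $\varepsilon>0$.
\end{proof}

In the general case, both the large coefficients and the auxiliary variables can be avoided if the size may grow logarithmically with $n$.

\begin{theorem}\label{thm:cover}
Let $2 \le s \le n$, and let every vector in $X \subseteq \{0,1\}^n$ have at most $s$ ones. Then all products have a consistent linearization of size $O(s^2\log n)$ without auxiliary variables and with integer data of absolute value at most $s^2$.
\end{theorem}
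\begin{proof}
Draw $\lceil 3(s+1)^2\ln n\rceil$ sets $U \subseteq N$, including each element independently with probability $1/(s+1)$. For $|S| \le s$ and $j \notin S$, a given set contains $j$ and misses $S$ with probability more than $1/(3(s+1))$. There are at most $n^{s+1}$ such pairs $(S,j)$. By the union bound, some outcome $\mathcal U$ has such a set for each of them. Impose
\begin{align*}
\sum_{j \in U}\sum_{i \ne j}y_{ij} &\le (s-1)\sum_{j \in U}x_j && \text{for all } U \in \mathcal U,\\
\sum_{i<j}y_{ij} &\ge h\sum_{j \in N}x_j-\binom{h+1}{2} && \text{for } h=1,\dots,s-1 .
\end{align*}
Let $x \in X$ have support $S$ and let $\kappa=|S|$. The point $(x,y(x))$ satisfies the first family, and its slack in the second is $(\kappa-h)(\kappa-h-1)/2 \ge 0$. Conversely, the first family forces $y_{ij}=0$ whenever $j \notin S$. If $\kappa \ge 2$, the inequality for $h=\kappa-1$ reads $\sum_{i<j} y_{ij} \ge \binom{\kappa}{2}$ and forces the remaining variables to one.
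\end{proof}

\section{Minimum Size and LP Relaxation Strength}\label{s:Lower}

The bounds of this section concern all systems (\ref{eq:system}), whether or not they arise from multiplying constraints. Unless stated otherwise, any number of auxiliary variables is allowed.

\subsection{Cardinality Constraints}

We first show that the size in neither part of Theorem~\ref{thm:main} can be reduced. Note that part (a) applies to the equation $\sum_j x_j=s$ multiplied by all variables.

\begin{theorem}\label{thm:lower}
Let $s \ge 2$ and $n \ge 2s+2$. If $X$ contains all binary vectors with exactly $s$ ones and $P$ contains all pairs, then every consistent linearization has size at least $2s$.
\end{theorem}
\begin{proof}
Let $M \in \R^{m\times n}$ be the matrix of the coefficients of $x$ in (\ref{eq:system}). We claim that, for every $S \subseteq N$ with $|S|=s$, the row space of $M$ contains a vector $l$ with
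\begin{equation}\label{eq:sep}
l_i>l_j \qquad\text{for all } i \in S,\ j \notin S .
\end{equation}
Let $x$ be the incidence vector of $S$. Let $g$ be a certificate for $x$, and let $l$ be its vector of $x$-coefficients. For $i \in S$ and $j \notin S$, let $x'$ arise from $x$ by exchanging $i$ for $j$, and let $(x',y(x'),t')$ be a solution. Then $g(x',y(x'),t') \le 0 \le g(x,y(x),t')$ by (ii). Subtracting gives
\[
l_j-l_i+\sum_{h \in S\setminus\{i\}}(\delta_{hj}-\delta_{hi}) \le 0 .
\]
The sum is nonempty, and each of its terms is positive by (i). This proves (\ref{eq:sep}).

Now suppose that $m \le 2s-1$. The space $W=\{w \in \R^n \mid Mw=0,\ \sum_j w_j=0\}$ is defined by at most $2s$ equations. It has dimension at least two, so $W\setminus\{0\}$ is connected. It also contains a nonzero vector $w'$ with at most $2s+1$ nonzero entries. After a change of sign, at most $s$ of these are positive.

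Let $\psi(w)$ be the $(s+1)$-st largest entry of $w$. Then $\psi(w') \le 0$. Also $\psi(-w') \ge 0$, because $-w'$ has at least $n-s \ge s+1$ nonnegative entries. As $\psi$ is continuous, there is a nonzero $w \in W$ with $\psi(w)=0$. Let $S$ index $s$ largest entries of $w$, so that $w$ is nonnegative on $S$ and nonpositive elsewhere. Take $l$ as in (\ref{eq:sep}), and a number $\theta$ with $l_i>\theta>l_j$ for all $i \in S$ and $j \notin S$. Then $\sum_j w_j(l_j-\theta)>0$. But this sum is zero because $w \in W$, a contradiction.
\end{proof}

The auxiliary variables in Theorem~\ref{thm:main}(b) are indispensable as well.

\begin{theorem}\label{thm:noaux}
Let $2 \le s \le n$, let $X=\{x \in \{0,1\}^n \mid \sum_j x_j \le s\}$, let $P$ contain all pairs, and put $\tau=\lfloor s/2\rfloor$. Every consistent linearization without auxiliary variables has size at least $\tau\log_2\big(n/(2\tau)\big)$.
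\end{theorem}
\begin{proof}
We identify sets with their incidence vectors. Call two $\tau$-sets $U$ and $U'$ equivalent if the same constraints are tight at $(U,y(U))$ and at $(U',y(U'))$. There are at most $2^m$ classes.

Fix a $\tau$-set $S$ with a certificate $g$, and put $q(U)=g(U,y(U))$. Then $q(U) \le 0$ whenever $|U| \le s$. By (ii), only constraints that are tight at $S$ have a nonzero weight in $g$, so $q$ vanishes on the class of $S$. For distinct members $U,U'$ of this class, we have $|U\cup U'| \le s$, and therefore
\[
0 \ge q(U\cup U')+q(U\cap U')-q(U)-q(U')=\sum_{i \in U\setminus U'}\ \sum_{j \in U'\setminus U}\delta_{ij}.
\]
If $U\cap S=U'\cap S$, all indices in this nonempty sum lie outside $S$, and the sum is positive by (i). So the members of the class have distinct intersections with $S$, and there are at most $2^\tau$ of them. It follows that $2^m2^\tau \ge \binom{n}{\tau} \ge (n/\tau)^\tau$.
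\end{proof}

Without auxiliary variables, equations and inequalities thus behave differently. For fixed $s \ge 2$ and growing $n$, the minimum size is $2s$ under $\sum_j x_j=s$. Under $\sum_j x_j \le s$, it is $\Theta(\log n)$ by Theorems~\ref{thm:cover} and~\ref{thm:noaux}.

\subsection{Knapsack Inequalities and Assignment Equations}

The size $2s$ is close to optimal for other constraint types, too. Let $v_{ij} \in \R^m$ be the column of $y_{ij}$ in (\ref{eq:system}), and call a nonzero $w \in \R^Q$ with $\sum w_{ij}v_{ij}=0$ a \emph{dependence}. We say that $x \in X$ \emph{fits} $w$ if $w_{ij} \le 0$ whenever $x_ix_j=1$ and $w_{ij} \ge 0$ whenever $x_ix_j=0$. This cannot happen in a consistent linearization, since $y(x)$ could then be replaced by $y(x)+\varepsilon w$ for small $\varepsilon>0$.

\begin{theorem}\label{thm:inst}
The size $m$ of a consistent linearization satisfies the following bounds.
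\begin{enumerate}
\item[(a)] If the vectors $y(x)$, $x \in X$, take all $0/1$ patterns on $P' \subseteq P$, then $m \ge |P'|$.
\item[(b)] If $K_E=\emptyset$, $P$ contains all pairs, and $s$ is the maximum number of ones of a vector in $X$, then $m \ge s-1$.
\item[(c)] If $X$ is defined by $s \ge 2$ equations $\sum_{i \in A_k}x_i=1$, where $A_1,\dots,A_s$ partition $N$ into sets of at least three elements, and $P$ contains all pairs from different sets, then $m \ge 2s-2$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) If $m<|P'|$, there is a dependence supported on $P'$, and by assumption some $x \in X$ fits it.

(b) The set $X$ is closed under changing ones to zeros. Take a support $S$ of size $s$ and an element $i \in S$, and apply (a) to $P'=\{ij \mid j \in S\setminus\{i\}\}$.

(c) We use the Borsuk--Ulam theorem: a continuous odd map from the unit sphere of $\R^p$ to $\R^m$ has a zero if $m<p$. Let $Z$ be the plane of all $z \in \R^3$ with coordinate sum zero. Let $\phi(z)$ arise from $z \in Z$ by subtracting the median entry from each entry. The map $\phi$ is continuous and odd, and it vanishes only at zero. A smallest entry of $\phi(z)$ is nonpositive, and the other two are nonnegative.

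Fix $i \in A_1$ and three elements in each of $A_2,\dots,A_s$. For $(z_2,\dots,z_s) \in Z^{s-1}$, define $w \in \R^Q$ by placing the entries of $\phi(z_k)$ on the three pairs formed by $i$ and the fixed elements of $A_k$, with zeros elsewhere. If $m<2s-2$, the continuous odd map $(z_2,\dots,z_s)\mapsto\sum_j w_{ij}v_{ij}$ has a zero on the unit sphere of $Z^{s-1}$. The corresponding $w$ is a dependence. Let $x$ select $i$ and, in each $A_k$ with $k \ge 2$, a fixed element carrying a smallest entry of $\phi(z_k)$. Then $x$ fits $w$, a contradiction.
\end{proof}

\subsection{The Size of Linearizations with Strong LP Relaxations}

The equations (\ref{eq:A}) follow from (\ref{eq:cE}), so their LP relaxation is never the stronger one. For some constraint types, \citet{M18b} proved that the compact linearization implies the Glover--Woolsey inequalities also at fractional points. One example is $\sum_j x_j=2$, where this takes $n$ equations. No substantially smaller system has this property, although four equations suffice for consistency.

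\begin{theorem}\label{thm:lp}
Let $X=\{x \in \{0,1\}^n \mid \sum_j x_j=s\}$ with $2 \le s \le n-2$, and let $P$ contain all pairs. If a valid linearization implies $y_{ij} \le x_j$ for all $i \ne j$ and all $x \in \operatorname{conv}X$, then its size is at least $n-1$.
\end{theorem}
\begin{proof}
If $m<n-1$, there is a dependence $w$ supported on the pairs $\{i,n\}$ with $i<n$. After a change of sign, $w_{jn}>0$ for some $j<n$. Choose a solution $(x,y(x),t)$ for each $x \in X$ with $x_j=0$, and let $(\bar x,\bar y,\bar t)$ be their average. Then $\bar x_j=\bar y_{jn}=0$. For $i \notin \{j,n\}$, the assumption $2 \le s \le n-2$ gives $0<\bar y_{in}<1$. Hence $(\bar x,\bar y+\varepsilon w,\bar t)$ is a solution for small $\varepsilon>0$, and it violates $y_{jn} \le x_j$.
\end{proof}

\section{Obtaining and Recognizing a Consistent Linearization}\label{s:Compute}

For rational data, the systems of Theorem~\ref{thm:main} can be written down in polynomial time, as their weights have $O(sn\log\mu)$ bits. The exact maximum number of ones is not needed. Any integer upper bound $s \ge 2$ will do, for instance one obtained by maximizing $\sum_j x_j$ over the LP relaxation of (\ref{eq:E}) and (\ref{eq:I}).

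Testing a given system is harder. Condition~\ref{c4} refers to every $x \in X$, and one may ask whether Conditions~\ref{c1}--\ref{c3} have an exact replacement that can be checked in polynomial time. They do not, unless $\mathrm{P}=\mathrm{NP}$.

\begin{theorem}\label{thm:conp}
For rational data, deciding whether a system (\ref{eq:cE})--(\ref{eq:cM}) is consistent is coNP-complete. This holds even if $X$ is defined by two equations with disjoint supports.
\end{theorem}
\begin{proof}
Inconsistency is witnessed by an $x \in X$ for which the linear program in the proof of Theorem~\ref{thm:crit} has a positive value. So the problem is in coNP.

For hardness, take an instance of the NP-complete subset sum problem \citep{Karp}, with positive integers $\omega_1,\dots,\omega_\ell$ and a positive integer target $\omega_0$. With four further indices $a,b,p,q$, let $X$ be defined by
\[
\sum_{i=1}^{\ell}2\omega_ix_i+x_a+2\omega_0x_b=2\omega_0+1, \qquad x_p+x_q=1 .
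\]
Multiply the first equation by $x_p$ and $x_q$, and the second one by $x_1,\dots,x_\ell$. By parity, $x_a=1$ for all $x \in X$.

Suppose that no subset sums to $\omega_0$. Then every $x \in X$ has $x_b=1$ and $x_1=\dots=x_\ell=0$. The equations $y_{ip}+y_{iq}=x_i$ force $y_{ip}=y_{iq}=0$ for $1 \le i \le \ell$. What remains for $p$ is $y_{ap}+2\omega_0y_{bp}=(2\omega_0+1)x_p$, which forces $y_{ap}=y_{bp}=x_p$. The same holds for $q$, so the system is consistent.

If some subset sums to $\omega_0$, there is an $x \in X$ with $x_b=0$ and $x_p=1$. In $y(x)$, replace $(y_{ap},y_{bp})=(1,0)$ by $(0,1/(2\omega_0))$. These two variables occur in one equation only, and it remains satisfied. So the system is inconsistent.
\end{proof}

\section{Applications}\label{s:Apps}

We return to the two problems treated by \citet{M18b}. For both, we determine the minimum size of a consistent linearization up to a constant factor, and the upper bounds need no new variables.

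\subsection{Quadratic Assignment Problem}

Let $X$ be the set of permutation matrices $(x_{ip})$ of order $\nu \ge 3$. Let $y_{ipjq}=y_{jqip}$ represent $x_{ip}x_{jq}$ for $i \ne j$ and $p \ne q$; the other products of distinct variables vanish on $X$. The most compact formulation in \citet{M18b}, a reduction of the one by \citet{FY83}, consists of the $\nu^3-\nu^2$ equations
\[
\sum_{q \ne p}y_{ipjq}=x_{ip} \qquad\text{for all } i,p \text{ and } j \ne i .
\]
Summing over $j$ yields $\nu^2$ equations $R_{ip}=0$, where
\[
R_{ip}=\sum_{j \ne i}\sum_{q \ne p}y_{ipjq}-(\nu-1)x_{ip} .
\]
For comparison, the general method of \citet{PK24} has size $2\nu^2$. The functions $R_{ip}$ have the two properties noted after (\ref{eq:R}), so Theorem~\ref{thm:main}(a) gives a consistent linearization with $2\nu$ equations. With the rows of the matrix as blocks, Theorem~\ref{thm:small} shows that the $2\nu+1$ equations
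\[
\sum_{i=1}^{\nu}\sum_{p=1}^{\nu}R_{ip}=0, \qquad
\sum_{p=1}^{\nu}p\,R_{ip}=0 \quad\text{and}\quad \sum_{p=1}^{\nu}p^2R_{ip}=0 \quad\text{for } i=1,\dots,\nu
\]
are consistent as well. Their coefficients are integers of absolute value less than $\nu^3$.

At least $\nu-2$ constraints are necessary. For each $U \subseteq \{2,\dots,\nu-1\}$, consider a permutation that fixes $\{1\}\cup U$ pointwise and permutes the other elements, which include $\nu$, in one cycle. For $2 \le i \le \nu-1$, it has $x_{11}x_{ii}=1$ exactly if $i \in U$. Hence Theorem~\ref{thm:inst}(a) applies to these $\nu-2$ products.

\subsection{Symmetric Quadratic Traveling Salesman Problem}

Here the binary variables belong to the edges of a complete graph on $\nu \ge 4$ vertices, and $P$ consists of the pairs of adjacent edges. The linearization of \citet{FH13} multiplies each degree equation by each of its variables and has $\nu(\nu-1)$ equations. For an edge $a$, the sum (\ref{eq:R}) becomes
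\[
R_a=\sum_{b \text{ adjacent to } a}y_{ab}-2x_a .
\]
Every solution of the degree equations has $\nu$ edges. By Theorem~\ref{thm:main}(a), $2\nu$ equations suffice, with $Q=P$.

At least $\lfloor\nu/3\rfloor$ constraints are necessary, even if $X$ contains only the tours. Start from the tour $(0,1,\dots,\nu-1)$. For each $0 \le h<\lfloor\nu/3\rfloor$, decide independently whether to swap the vertices $3h+1$ and $3h+2$. The edges $\{3h,3h+1\}$ and $\{3h+1,3h+2\}$ both belong to the resulting tour exactly if this swap is not made. The bound follows from Theorem~\ref{thm:inst}(a).

\section{Conclusion}\label{s:Concl}

A linearization is consistent exactly if each feasible point has a certificate with the right signs, and all these certificates can be generated by very few constraints. If the feasible solutions have at most $s$ ones, $2s$ constraints suffice, and cardinality constraints show that this number is optimal. For equations, they are linear combinations of the known compact linearization. In general, a size independent of $n$ requires auxiliary variables.

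These results concern correctness at integer points, and we make no claim about solution times. Theorem~\ref{thm:lp} shows that strong relaxations can require many more constraints. It remains open where between $\nu-2$ and $2\nu$ the minimum size for the quadratic assignment problem lies, and how the minimum size without auxiliary variables depends on $s$ under a cardinality inequality.

\begin{thebibliography}{99}
\bibitem[Adams and Sherali(1986)]{AS86}
Adams WP, Sherali HD (1986) A tight linearization and an algorithm for zero-one quadratic programming problems. Management Science 32:1274--1290

\bibitem[Alon et~al.(2016)]{AMY16}
Alon N, Moran S, Yehudayoff A (2016) Sign rank versus VC dimension. In: Proceedings of the 29th Conference on Learning Theory

\bibitem[Donoho and Tanner(2005)]{DT05}
Donoho DL, Tanner J (2005) Sparse nonnegative solution of underdetermined linear equations by linear programming. Proceedings of the National Academy of Sciences 102:9446--9451

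\bibitem[Erd\H{o}s et~al.(1985)]{EFF85}
Erd\H{o}s P, Frankl P, F\"uredi Z (1985) Families of finite sets in which no set is covered by the union of $r$ others. Israel Journal of Mathematics 51:79--89

\bibitem[Fischer and Helmberg(2013)]{FH13}
Fischer A, Helmberg C (2013) The symmetric quadratic traveling salesman problem. Mathematical Programming 142:205--254

\bibitem[Frieze and Yadegar(1983)]{FY83}
Frieze AM, Yadegar J (1983) On the quadratic assignment problem. Discrete Applied Mathematics 5:89--98

\bibitem[Gale(1963)]{Gale}
Gale D (1963) Neighborly and cyclic polytopes. Proceedings of Symposia in Pure Mathematics 7:225--232

\bibitem[Glover(1975)]{Glover75}
Glover F (1975) Improved linear integer programming formulations of nonlinear integer problems. Management Science 22:455--460

\bibitem[Glover and Woolsey(1974)]{GW74}
Glover F, Woolsey E (1974) Converting the 0-1 polynomial programming problem to a 0-1 linear program. Operations Research 22:180--182

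\bibitem[Karp(1972)]{Karp}
Karp RM (1972) Reducibility among combinatorial problems. In: Complexity of Computer Computations, Plenum, pp 85--103

\bibitem[Kautz and Singleton(1964)]{KS64}
Kautz WH, Singleton RC (1964) Nonrandom binary superimposed codes. IEEE Transactions on Information Theory 10:363--377

\bibitem[Liberti(2007)]{Liberti}
Liberti L (2007) Compact linearization for binary quadratic problems. 4OR 5:231--245

\bibitem[Mallach(2018a)]{M18a}
Mallach S (2018a) Compact linearization for binary quadratic problems subject to assignment constraints. 4OR 16:295--309

\bibitem[Mallach(2018b)]{M18b}
Mallach S (2018b) Compact linearization for binary quadratic programs comprising linear constraints. arXiv:1808.08806

\bibitem[Mallach(2021)]{M21}
Mallach S (2021) Inductive linearization for binary quadratic programs with linear constraints. 4OR 19:549--570

\bibitem[Mallach(2024)]{M24}
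Mallach S (2024) Inductive linearization for binary quadratic programs with linear constraints: a computational study. 4OR 22:47--87

\bibitem[Mangasarian(1979)]{Mangasarian}
Mangasarian OL (1979) Uniqueness of solution in linear programming. Linear Algebra and its Applications 25:151--162

\bibitem[Matou\v{s}ek(2003)]{Matousek}
Matou\v{s}ek J (2003) Using the Borsuk--Ulam Theorem. Springer

\bibitem[Padberg(1989)]{Padberg}
Padberg M (1989) The Boolean quadric polytope: some characteristics, facets and relatives. Mathematical Programming 45:139--172

\bibitem[Punnen and Kaur(2024)]{PK24}
Punnen AP, Kaur N (2024) Revisiting some classical linearizations of the quadratic binary optimization problem. arXiv:2404.09437
\end{thebibliography}
\end{document}
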